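# SHARP ROUTER-UNIFORM CERTIFICATION UNDER STOCHASTIC LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective classifier whose mechanism is chosen after the image is seen needs a risk bound that holds for every router. The two-event replay envelope of SETGUARD-R is exact when labels are deterministic, but can be far too large otherwise. We determine how accurately the true worst-router risk can be certified from $n$ images with $m$ labels each. If every router has coverage at least $d$, the optimal slack for single-label classification at fixed confidence has order

$$\min\Big\{1,\ \frac1{\sqrt{dn}}+\frac{\log(e/d)}{\sqrt{m\min\{m,\log(e+n)\}}}\Big\},$$

for every portfolio size and label catalog. The label-noise term thus depends only logarithmically on the acceptance denominator. For $J$ mechanisms with arbitrary dependent losses, this term grows like $J^{1/4}$ until it meets the plug-in rate, and our bounds match up to powers of $\log(eJ/d)$. The upper bounds come from a statistic of $m$ labels that imitates replay on many more.

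## 1 INTRODUCTION

Recognition systems often choose a retriever or a shortlist separately for each image. Anonymous (2027) show that this routing can invalidate the selective-risk guarantees of the individual mechanisms. Their method, SETGUARD-R, replays all mechanisms on each labeled image. Their Theorem 2 then bounds every router's risk by that of a router which also sees the label. For stochastic labels, they leave the loss in this comparison unquantified.

The loss can be large. Suppose that all mechanisms accept and are correct on 10% of images. On the other images, only one mechanism accepts, and it errs with conditional probability 0.05. The worst image-only router has risk 0.045. The envelope is 0.31, because a label-aware router can reject precisely the correct optional answers. More images with one label each cannot close this gap (Proposition 1).

Repeated labels can. We construct an envelope that never exceeds the two-event envelope and converges to the exact worst-router risk (Theorem 2). Its main ingredient is a way to simulate labels that were not collected (Theorem 3). It yields a distribution-free certificate (Theorem 4). For the original single-label model, the certificate is optimal up to a universal constant in all parameters, including the confidence level. For general losses, its polynomial dependence on the portfolio size is optimal (Theorem 6).

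## 2 STOCHASTIC LABELS AND DEPLOYMENT ROUTING

Let $(X,Y)\sim P$, with $X$ in a standard Borel space and $Y$ in a finite set. A *system* has $J\ge2$ fixed mechanisms, with losses $L_j(x,y)\in\{0,1\}$ and gates $A_j(x)\in\{0,1\}$. It is *single-label* if $L_j=\mathbf 1\{\hat y_j(x)\ne y\}$, as in Anonymous (2027). A *general* system has arbitrary binary losses. For example, $Y$ may list several acceptable answers, or include the seeds of randomized mechanisms.

A router $\pi(j\mid x)$ has coverage $\mathcal C_\pi=\mathbb E\sum_j\pi(j\mid X)A_j(X)$. Our target is

$$R^*=\sup_{\pi:\,\mathcal C_\pi>0}\ \frac{\mathbb E\sum_j\pi(j\mid X)A_j(X)L_j(X,Y)}{\mathcal C_\pi},$$

with $R^*=0$ if no router has positive coverage. Put $D_A=\min_jA_j$, so that $d_A=\mathbb ED_A$ is the smallest possible coverage.

Let $e_A$ be the probability that some mechanism accepts and errs, and $s_A$ the probability that all accept and are correct. Theorem 2 of Anonymous (2027), whose proof applies to any binary losses, states that

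$$R^*\le B(A):=\frac{e_A}{e_A+s_A},\tag{1}$$

with equality for deterministic labels and the convention $0/0=0$.

We observe $n$ i.i.d. images, each with $m$ labels drawn independently from $P(\cdot\mid X)$. The *replay record* of an image consists of its gates, its $m$ loss vectors and, for a single-label system, its predictions. Throughout, $c$ and $C$ are positive universal constants that may change between occurrences.

**Proposition 1 (One label cannot improve the envelope).** *Let $m=1$, and suppose that $\Pr(\hat U\ge R^*)\ge1-\delta$ for every $P$. Then $\Pr(\hat U\ge B(A))\ge1-\delta$ whenever the law of $X$ has no atoms.*

The proof is the resampling argument of Barber (2020). It shows that repeated labels are needed for any distribution-free improvement of (1) on such image laws.

## 3 THE REPEATED-LABEL ENVELOPE AND A VIRTUAL-LABEL PRINCIPLE

Write $\theta_j(x)=P(L_j=1\mid X=x)$, and define

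$$H_r(x)=\max_jA_j(x)\big(\theta_j(x)-r\big),\qquad \Phi(r)=\mathbb EH_r(X).$$

Then $\Phi(r)$ is the maximum, over routers, of accepted error mass minus $r$ times coverage (Dinkelbach, 1967). Hence, for $r,t\ge0$,

$$R^*\le r\iff\Phi(r)\le0,\qquad \Phi(r+t)\le\Phi(r)-d_At.\tag{2}$$

Fix a target coverage $d\in(0,1]$. For $1\le k\le m$, set

$$\gamma(k)=\begin{cases}\dfrac{\log(e/d)}{\sqrt{mk}}&\text{for single-label systems},\\[3mm] \min\Big\{\sqrt{\dfrac{\log(eJ/d)}m},\ \dfrac{J^{1/4}\log(eJ/d)}{\sqrt{mk}}\Big\}&\text{for general systems}.\end{cases}$$

**Theorem 2 (Repeated-label routing envelope).** *For every system, $m$ and $d$, there is a quantity $B_m(A)$, determined by the law of the replay record, such that*

$$R^*\le B_m(A)\le B(A)\quad\text{for every }P,\qquad B_m(A)\le R^*+C\gamma(m)\quad\text{if }d_A\ge d.$$

For single-label systems, the slack is $O(\log(e/d)/m)$. No smoothness or margin condition is needed.

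**Why the denominator costs only a logarithm.** An additive error in $\Phi$ can move its root by $1/d$ times that error. Label noise, however, perturbs only the accepting mechanisms, so its typical effect is to shift $r$. Only the tail of the noise is additive. We make that tail smaller than the shift by a factor $d$, using more labels than we actually have.

Write $v^\vee=\max_jv_j$.

**Theorem 3 (Virtual labels).** *Let $\mathcal Z\subset[0,1]^J$ be finite, $1\le k\le m$, and $\kappa=\sqrt J\log(eJ/d)$. There are an integer $M\ge\max\{m,\,cmk/\kappa\}$ and a function $T:\mathcal Z^m\to\mathbb R$ with the following property. For any law on $\mathcal Z$, evaluate $T$ on $m$ independent draws, and let $S$ be the mean of $M$ independent draws. Then, for all real $r$,*

$$|\mathbb ET-\mathbb ES^\vee|\le\frac{Cd}{\sqrt{mk}},\qquad \|T-r\|_{L^2}\le\|S^\vee-r\|_{L^2}+\frac{d\,C^k}{\sqrt m}.\tag{3}$$

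The coordinates may be arbitrarily dependent. After localization, the maximum is close to a Fourier series with relative coefficient mass $e^{O(\kappa)}$. The expectation of each Fourier term is a large power of a complex mean. We approximate that power by a low-degree polynomial in the label distribution, which has an unbiased estimator.

## 4 CERTIFYING THE EXACT WORST-ROUTER RISK

### 4.1 A finite-sample certificate

For $0<\delta\le1/8$, put

$$n_\delta=\frac n{\log(1/\delta)},\qquad k=\min\{m,\log(e+n_\delta)\}.\tag{4}$$

**Theorem 4 (Certification with vanishing slack).** *For every system and all $n,m,d,\delta$, there is a statistic $\hat U$ with $\Pr(R^*\le\hat U)\ge1-\delta$ for every $P$. If $d_A\ge d$, then with probability at least $1-\delta$,*

$$R^*\le\hat U\le R^*+C\Big(\frac1{\sqrt{dn_\delta}}+\gamma(k)\Big).\tag{5}$$

*Moreover, $\hat U$ never exceeds the Clopper–Pearson bound for $B(A)$ of Anonymous (2027, Section 4.2), computed at level $\delta/2$ from the first label of each image.*

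A wrong choice of $d$ affects tightness but not validity. For shared gates, no choice is needed.

**Corollary 5 (Shared thresholds).** *Fix $K$ shared gates, and let $n_t$ be the number of certification images accepted by gate $t$. There are bounds $\hat U_t$ that, with probability at least $1-\delta$, simultaneously satisfy (5) with $(n,d,\delta)$ replaced by $(n_t,1,\delta/K)$.*

To see this, condition on the indices accepted by gate $t$, apply Theorem 4 to those images, and take a union bound. Set $\hat U_t=1$ if $n_t=0$. A gate is therefore certified whenever its true worst-router risk is below the target by the slack in (5), even if its union error exceeds the target.

### 4.2 Matching lower bounds

Say that a system *admits slack $s$* if some possibly randomized statistic satisfies $\Pr(R^*\le\hat U\le R^*+s)\ge1-\delta$ for every $P$ with $d_A\ge d$. The statistic may use the images themselves.

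**Theorem 6 (The price of stochastic labels).** *Fix $n,m,d,\delta$ and $J\ge2$, and define $k$ by (4). For each bound below, there is a system of the stated kind, with $J$ mechanisms, for which every admitted slack satisfies that bound.*

*(a) Single-label systems:*
$$s\ge c\min\Big\{1,\ \frac1{\sqrt{dn_\delta}}+\frac{\log(e/d)}{\sqrt{mk}}\Big\}.$$

*(b) General systems:*
$$s\ge\frac c{\log^{3/2}(2J)}\min\Big\{\frac1{\sqrt m},\ \frac{J^{1/4}}{\sqrt{mk}}\Big\}.$$

*(c) General systems with $J\ge Ck^{10}$:*
$$s\ge c\min\Big\{1,\sqrt{\frac{\log J}m}\Big\}.$$

Part (a) matches Theorem 4 up to a universal constant, since slack one is trivial. For general systems, (a) and (b) match it up to $C\log^{5/2}(eJ/d)$. The gain over plug-in replay thus ends near $J=k^2$, up to logarithms. The general bounds also match up to constants when $J$ is bounded, and when $J\ge\max\{Ck^{10},1/d\}$.

When $k=m$, the label-noise constructions give identical laws of the replay record. They therefore show that Theorem 2 is optimal in the same senses.

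## 5 RELATED WORK

**Routing under noisy evaluation.** The model, the envelope (1) and the shared-gate protocol are due to Anonymous (2027). Chen (2026) distinguishes union oracles from routers that must commit before the outcome is drawn. *Why LLM Routing Is Hard* (2026) describes the $\sqrt{\log J/m}$ bias of the empirical oracle. Our results determine how much of such bias can be removed.

**Repeated labels.** Ahdritz et al. (2024) approximate the distribution of conditional label laws at rate $m^{-1/2}$. For one success probability, the sharper rates $1/m$ and $(m\log n)^{-1/2}$ are due to Tian et al. (2017) and Vinayak et al. (2019). The closest result is Theorem 3.3 of Lin et al. (2026), which treats a fixed piecewise polynomial of one success probability for all $n$ and $m$. Our rate at fixed confidence is thus known for binary labels with accept-all gates. Inserting such additive estimates into (2) loses a factor $1/d$ and does not handle growing portfolios. The sharp dependence on $d$, its uniformity over single-label portfolios, and the general-loss certification bounds are our contributions.

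**Polynomial methods.** Unbiased estimation of a localized polynomial approximation follows Cai & Low (2011) and Wu & Yang (2016). Fourth-root bounds occur for Boolean formulas with shared inputs (Childs et al., 2012). Expanding with small coefficient mass and approximating each term is the strategy of Sherstov (2018) and Bun et al. (2018). Our terms are powers of complex means, and Lemma 8 extends the real approximation of Newman & Rivlin (1976) to them. It uses the mean estimator of Kothari & O'Donnell (2023) and the polynomial method of Beals et al. (2001). Our lower bounds adapt dual block composition (Bun & Thaler, 2013) and use polarization of exchangeable laws (Janson, 2018).

## 6 LIMITATIONS AND CONCLUSION

The labels of an image must be conditionally independent, and the guarantees concern an i.i.d. population. The certificate is a classical statistic, but we claim neither efficient computation nor practical constants. For general losses, a polylogarithmic gap in $J/d$ remains.

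For single-label routing, the optimal slack is determined up to a universal constant. One label per image forces the two-event envelope. Repeated labels recover the exact worst-router risk, with a label-noise term that is independent of the portfolio size and logarithmic in the coverage.

## REFERENCES

G. Ahdritz, A. Gollakota, P. Gopalan, C. Peale, and U. Wieder. Provable uncertainty decomposition via higher-order calibration. arXiv:2412.18808, 2024.

A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan, and L. Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. *Annals of Applied Statistics*, 2025.

Anonymous. Router-uniform selective prediction under candidate-set shift. Submitted to ICLR, 2027.

R. F. Barber. Is distribution-free inference possible for binary regression? arXiv:2004.09477, 2020.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 2001.

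H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

M. Bun, R. Kothari, and J. Thaler. Quantum algorithms and approximating polynomials for composed functions with shared inputs. arXiv:1809.02254, 2018.

M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *ICALP*, 2013.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

T.-R. Chen. What does a routing oracle measure under stochastic decoding? Coupling, scorer choice, and single-commit ceilings. arXiv:2607.03436, 2026.

A. M. Childs, S. Kimmel, and R. Kothari. The quantum query complexity of read-many formulas. *ESA*, 2012.

W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 1967.

S. Janson. Tensor norms on ordered normed spaces, polarization constants, and exchangeable distributions. arXiv:1811.02450, 2018.

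R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023. arXiv:2208.07544.

W. Lin, R. He, P. Liang, and J. Chen. Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates. arXiv:2612.48663, 2026.

D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*, 1976.

A. A. Sherstov. Algorithmic polynomials. *STOC*, 2018.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

*Why LLM Routing Is Hard.* arXiv:2612.26120, 2026.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

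## A PROOFS OF THE ENVELOPE AND THE CERTIFICATE

This appendix assumes Theorem 3, which is proved in Appendix B.

### A.1 Proof of Proposition 1

Assume $B(A)>0$. Draw $K$ pairs from $P$, and let $P_K$ be their empirical law. The images are almost surely distinct, so $P_K$ has deterministic labels. By (1), its worst-router risk equals its envelope, which converges to $B(A)$. Averaged over $P_K$, a sample of size $n$ from $P_K$ is within $n^2/K$ in total variation of a sample from $P$. Validity under $P_K$ gives $\Pr(\hat U\ge B(A)-\varepsilon)\ge1-\delta$ as $K\to\infty$. Let $\varepsilon\downarrow0$. □

### A.2 Proof of Theorem 2

We construct a score for every $1\le k\le m$ and $r\in[0,1]$. At an image $x$, a label $y$ defines a vector whose $j$th coordinate is $L_j(x,y)$ if $A_j(x)=1$, and $r$ otherwise. Apply Theorem 3 to the set of all vectors with binary accepted coordinates and with rejected coordinates equal to $r$. Put

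$$W_r=T-r,\qquad \hat H_r=S^\vee-r.$$

If no mechanism accepts, set both to zero.

For a single-label system with $K$ distinct accepted predictions at $x$, first merge mechanisms with the same accepted prediction, and merge all rejecting mechanisms. Duplicating a coordinate if necessary, apply Theorem 3 in dimension $K+1$. In both cases, $W_r$ is a function of the replay record.

Let $\xi=\max_{A_j=1}S_j-\max_{A_j=1}\theta_j$. For any $\Delta>0$,

$$\hat H_r\le H_{r-\Delta}(x)+(\xi-\Delta)_+.$$

A tail bound $\Pr(\xi>u)\le Ke^{-u^2/v^2}$ gives, for $\Delta\ge v\sqrt{\log(eK/d)}$,

$$\mathbb E(\xi-\Delta)_+\le Ke^{-\Delta^2/v^2}\frac{v^2}{2\Delta}\le d\Delta.$$

For general systems, Hoeffding's inequality supplies such a tail with $K=J$ and $v^2=1/(2M)$. Thus $\Delta=C\gamma(k)$ suffices.

For single-label systems, the least likely accepted prediction has probability $p_{\min}\le1/K$. The count of each accepted prediction stochastically dominates $\mathrm{Binomial}(M,p_{\min})$. The Chernoff lower-tail bound therefore gives $v^2=2/(KM)$. Again $\Delta=C\gamma(k)$ suffices, because

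$$v^2\log(eK/d)\le\frac{C\log^2(e(K+1)/d)}{\sqrt K\,mk}\le\frac{C\log^2(e/d)}{mk}.$$

Now average over images and put $\Psi(r)=\mathbb E\hat H_r$. Jensen's inequality gives $\Psi\ge\Phi$. Also $\hat H_r^2\le\hat H_r+2D_A$, since $|\hat H_r|\le1$ always and $\hat H_r\ge0$ when $D_A=0$. By (3), with $\Delta=C\gamma(k)$ and $\beta=C^k/\sqrt m$,

$$\begin{gathered}\Phi(r)\le\Psi(r)\le\Phi(r-\Delta)+d\Delta,\qquad|\mathbb EW_r-\Psi(r)|\le d\Delta,\\ \mathbb EW_r^2\le2\Psi(r)+4d_A+2d^2\beta^2.\end{gathered}\tag{6}$$

Take $k=m$ and define

$$B_m(A)=\min\big\{B(A),\ \inf\{r\in[0,1]:\mathbb EW_r+d\Delta\le0\}\big\},$$

where an empty infimum is one. Every $r$ in this set has $\Phi(r)\le0$, so $B_m(A)\ge R^*$. If $d_A\ge d$ and $r=R^*+4\Delta\le1$, then (2) and (6) give

$$\mathbb EW_r+d\Delta\le\Phi(R^*+3\Delta)+3d\Delta\le0.$$

Hence $B_m(A)\le R^*+4\Delta$, which is trivial when the right side exceeds one. □

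### A.3 Proof of Theorem 4

Split the images into $b$ batches of size $n_0=\lfloor n/b\rfloor$, where $b$ is the smallest odd integer at least $8\log(2/\delta)$. If $n_0=0$, the value one satisfies (5), and we use it in place of the median below. Otherwise $n_0\ge c(e+n_\delta)$.

Use the scores of Appendix A.2 with parameter $\max\{1,c_0k\}$. For a small universal $c_0$,

$$\Delta\le C\gamma(k),\qquad \frac\beta{\sqrt{n_0}}\le\frac{C(e+n_\delta)^{-1/4}}{\sqrt m}\le C\gamma(k).$$

Put $\varepsilon=\Delta+\beta/\sqrt{n_0}+1/\sqrt{dn_0}$. If $100\varepsilon\ge1$, each batch reports one. Otherwise, let $V_r$ be the batch mean of

$$W_r+100\varepsilon(D_A+d).$$

A point $r$ of the grid $\{0,\varepsilon,2\varepsilon,\dots\}\cap[0,1)$ *passes* if $V_r\le0$. The batch reports the smallest grid point at and above which all grid points pass, or one if there is none. This is fixed-sequence testing (Angelopoulos et al., 2025).

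Set $u=\varepsilon(d_A+d)$. By (6) and $1/n_0\le d\varepsilon^2$,

$$|\mathbb EV_r-\Psi(r)-100u|\le u,$$

$$\operatorname{Var}V_r\le\frac{4\Psi(r)_++10d_A+4d^2\beta^2}{n_0}\le5u\big(\Psi(r)_++u\big).$$

**Validity.** A report below $R^*$ requires the largest grid point $r<R^*$ to pass. There $\Psi(r)\ge\Phi(r)>0$. Chebyshev's inequality bounds the probability of passing by $5/99$.

**Tightness.** Suppose $d_A\ge d$, so that $u\le2\varepsilon d_A$. Number the grid points at or above $R^*+\Delta+408\varepsilon$ by $i=0,1,\dots$. At point $i$, (2) and (6) give $\Psi(r)\le-(203+i/2)u$, and hence $\mathbb EV_r\le-(102+i/2)u$. The probability that any of these points fails is at most

$$\sum_{i\ge0}\frac5{(102+i/2)^2}<\frac1{10}.$$

Each report is therefore at least $R^*$ with probability at least $3/4$. When $d_A\ge d$, it lies in $[R^*,R^*+410\varepsilon]$ with probability at least $3/4$. The median report has the respective property except with probability $e^{-b/8}\le\delta/2$. Let $\hat U$ be the minimum of this median and the Clopper–Pearson bound at level $\delta/2$. □

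## B PROOF OF THE VIRTUAL-LABEL PRINCIPLE

### B.1 Polynomial tools

Let $q$ range over the laws on a finite set. A *kernel of degree $D$* is a finite-valued random output whose probabilities are polynomials in $q$ of degree at most $D$. Independent runs add degrees, and processing the output does not increase the degree. Kernels serve only to define polynomials and are never run on the data.

We use three known facts.

**Mean estimation.** Theorem 1.1 of Kothari & O'Donnell (2023) concerns a real function $f$ and any unitary preparing $\sum_z\sqrt{q_z}\,|z\rangle|g_z\rangle$, where the $g_z$ are arbitrary unit vectors. It gives a quantum algorithm that makes $O(D)$ controlled calls to this unitary and its inverse. With probability at least $2/3$, its output is within $\sqrt{\operatorname{Var}_qf}/D$ of $\mathbb E_qf$.

This algorithm yields a kernel of degree $O(D)$ with the same guarantee. Put $\psi_z=\pm\sqrt{q_z}$, add a start vector $e_0$ orthogonal to all the $|z\rangle$, and use the reflection $I-(e_0-\psi)(e_0-\psi)^\top$. It sends $e_0$ to $\psi$, and the signs can be absorbed into the $g_z$. Output probabilities are polynomials of degree $O(D)$ in $\psi$. Averaging over independent uniform signs leaves only even powers, and hence polynomials in $q$.

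**Approximation of OR.** For $0<\varepsilon\le1/3$, there is a real polynomial $p$ of degree at most $\min\{J,C\sqrt{J\log(1/\varepsilon)}\}$ such that $|p(i/J)-\mathbf 1\{i>0\}|\le\varepsilon$ for $i=0,\dots,J$. This is the symmetrized form of the small-error search bound of Buhrman et al. (1999). Degree $J$ is exact interpolation.

**Polarization.** Let $q_I$ be the empirical law of $(z_i)_{i\in I}$. Inclusion–exclusion gives

$$\operatorname{Sym}(\delta_{z_1}\otimes\cdots\otimes\delta_{z_h})=\frac1{h!}\sum_{\emptyset\ne I\subseteq[h]}(-1)^{h-|I|}|I|^h\,q_I^{\otimes h}.\tag{7}$$

The absolute coefficients sum to at most $(2e)^h$. Any polynomial $Q$ of degree at most $h$ can be homogenized using $\sum_zq_z=1$. It is then the expectation of a symmetric statistic of $h$ draws. By (7), that statistic is bounded by $(2e)^h\sup_q|Q(q)|$.

**Lemma 7 (Mean estimation with polynomial tails).** *Let $f$ be complex-valued, $\emptyset\ne\Theta\subseteq\mathbb C$, and $s:\Theta\to[0,\infty)$. For integers $D,w\ge1$, there is a kernel $\hat\mu\in\Theta$ of degree at most $CDw$ with the following property. If $\mu=\mathbb E_qf\in\Theta$ and $\mathbb E_q|f-\mu|^2\le s(\mu)^2$, then*

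$$\Pr\Big(|\hat\mu-\mu|>\frac{t\,(s(\mu)+s(\hat\mu))}D\Big)\le t^{-4w}\qquad(1\le t\le D).$$

*Proof.* For $0\le i\le\log_2D$, estimate the real and imaginary parts with accuracy parameter $\lceil D/2^i\rceil$, taking medians of $Cw(i+1)$ runs. The resulting estimate $a_i$ satisfies $|a_i-\mu|\le2^is(\mu)/D$, except with probability $2^{-4w(i+1)-1}$. The degrees sum to at most $CDw$.

As in Lepski's method, consider the increasing sets

$$\Theta_i=\{z\in\Theta:|z-a_l|\le2^ls(z)/D\text{ for all }l\ge i\}.$$

Output a point of the first nonempty set, or a fixed point of $\Theta$ if all are empty. For $i=\lfloor\log_2t\rfloor$, we have $\mu\in\Theta_i$ except with probability $2^{-4w(i+1)}\le t^{-4w}$. In that case $\hat\mu\in\Theta_i$ too. Apply the triangle inequality through $a_i$. □

**Lemma 8 (Powers of a complex mean).** *Let $|f|=1$, and let $R,w\ge1$ be integers. Some polynomial in $q$ of degree at most $C\sqrt{Rw}$ is within $e^{-w}$ of $(\mathbb E_qf)^R$ for every law $q$.*

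*Proof.* If $R<2w$, use the power itself. Otherwise apply Lemma 7 on the closed unit disk, with $s(z)=\sqrt{1-|z|^2}$ and $D=\lceil16e^2\sqrt{R/w}\rceil$. The variance condition holds with equality.

Put $E=|\hat\mu-\mu|$ and $s_0=\min\{s(\mu),s(\hat\mu)\}$. The larger of these two values is at most $s_0+\sqrt{2E}$. Since $t\sqrt{2E}/D\le E/2+t^2/D^2$, Lemma 7 gives

$$E\le\frac{4ts_0}D+\frac{2t^2}{D^2}$$

except with probability $t^{-4w}$. For $t\ge D$, this inequality always holds. Let $\tau$ be the smallest $t\ge1$ for which it holds. Integrating the tail gives $\mathbb E\tau^{2w}\le2$.

Expand $\mu^R$ about $\hat\mu$ through order $w-1$. The segment between these points lies in the disk of radius $\sqrt{1-s_0^2}$. With $y=s_0\sqrt{R/w}$, the remainder is at most

$$\binom Rw(1-s_0^2)^{(R-w)/2}E^w\le\Big(\frac{\tau^2(1+y)e^{-y^2/4}}{4e}\Big)^w\le\Big(\frac{\tau^2}{2e}\Big)^w.$$

Average the Taylor polynomial over the kernel. The result has degree at most $CDw+w\le C\sqrt{Rw}$ in $q$, and error at most $2(2e)^{-w}\le e^{-w}$. □

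### B.2 A Fourier approximation of the maximum

Call $\sum_\xi|c_\xi|$ the *weight* of a series $\sum_\xi c_\xi e^{\mathrm i\langle\xi,v\rangle}$. Weight is subadditive and submultiplicative.

**Lemma 9 (Local expansion).** *Let $a\in\mathbb R^J$, $\eta>0$, and let $\Omega\ge8$ be an integer. There is a real-valued series $G_a$ of weight at most $\eta\exp(C\sqrt J\log\Omega)$ such that, for all $v\in\mathbb R^J$,*

$$|G_a(v)|\le5\Omega\eta,\qquad|a^\vee+G_a(v)-v^\vee|\le5\eta+\frac{6\|v-a\|_\infty^2}{\Omega\eta}.$$

*Proof.* Rescale and translate so that $\eta=1$ and $a^\vee=0$. Let $p$ approximate OR with error $1/\Omega$, and let $s$ be its degree. Interpolate $p$ at the points $i\lfloor J/s\rfloor/J$, $0\le i\le s$, whose spacing is at least $1/(2s)$. Lagrange's formula bounds the absolute sum of its coefficients by

$$2\sum_{i=0}^s\frac{2^s(2s)^s}{i!\,(s-i)!}\le2(8e)^s.$$

Let $\chi$ have period $8\Omega$, equal zero on $[-4\Omega,0]\cup[2\Omega+1,4\Omega]$, equal one on $[1,2\Omega]$, and be linear in between. Integration by parts bounds its $i$th Fourier coefficient, for $i\ne0$, by $C\min\{1/|i|,\Omega/i^2\}$. Its weight is thus at most $C\log\Omega$.

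Let $I=\{j:a_j\ge-2\Omega\}$. With independent $B_{jt}\sim\mathrm{Bernoulli}(\chi(v_j-t))$, define

$$G_a(v)=-\Omega+\sum_{t=-\Omega}^{\Omega-1}\mathbb E\,p\Big(\frac1J\sum_{j\in I}B_{jt}\Big).$$

Each summand is bounded by two, so $|G_a|\le5\Omega$. The expectation of each monomial in the $B_{jt}$ is a product of at most $s$ translates of $\chi$. Hence the total weight is at most $5\Omega(C\log\Omega)^s\le\exp(C\sqrt J\log\Omega)$.

Suppose $\|v-a\|_\infty\le\Omega$. Then $v^\vee\in[-\Omega,\Omega]$ is attained in $I$, and all arguments of $\chi$ lie in $[-4\Omega,2\Omega]$. Summand $t$ is within $1/\Omega$ of one if $t\le v^\vee-1$, and within $1/\Omega$ of zero if $t\ge v^\vee$. At most one integer lies between these cases, so $|G_a(v)-v^\vee|\le5$.

If $\|v-a\|_\infty>\Omega$, the error is at most $5\Omega+\|v-a\|_\infty\le6\|v-a\|_\infty^2/\Omega$. □

### B.3 Proof of Theorem 3

We choose a small constant $c_1$ and then a large constant $C_0$. If $k<C_0\kappa$, take $M=m$ and let $T$ be the largest empirical mean. Otherwise set

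$$h=\lfloor k/2\rfloor,\quad g=\lfloor m/(2h)\rfloor,\quad R=\lfloor c_1h^2/\kappa\rfloor,\quad M=gR,$$

$$\sigma=g^{-1/2},\quad \eta=d\sigma/h,\quad\Omega=\lceil J/d\rceil^3.$$

Since $gh\ge m/4$, we have $M\ge\max\{m,cmk/\kappa\}$ and $\eta\le Cd/\sqrt{mk}$.

**Localization.** Let $\theta$ be the true mean and $\bar\theta$ the mean of the first $gh$ draws. By Hoeffding's inequality, the event $\mathcal E=\{\|\bar\theta-\theta\|_\infty\le\sigma\}$ fails with probability at most $2Je^{-2h}$.

Split the next $gh$ draws into $h$ blocks of size $g$. Let $q$ be the law of a block mean, on the finite set of its possible values. Each coordinate has variance at most $\sigma^2$, and $S$ is distributed as the mean of $R$ draws from $q$.

Fix $\bar\theta$. Apply Lemma 7 to each coordinate with $\Theta=[\bar\theta_j-\sigma,\bar\theta_j+\sigma]$, $s\equiv\sigma$, $w=1$ and $D=\lfloor ch/J\rfloor$. If $D=0$, output $\bar\theta_j$ instead. This gives a vector-valued kernel $\hat\theta$ of degree at most $h/2$, and $\|\hat\theta-\bar\theta\|_\infty\le\sigma$ always.

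On $\mathcal E$, each coordinate error is at most $2\sigma$, and integrating its tail bounds its second moment by $CJ^2\sigma^2/h^2$. Take $S$ independent of $\hat\theta$. On $\mathcal E$,

$$\mathbb E\big[\|S-\hat\theta\|_2^2\mid\bar\theta\big]\le C(J^3+J\kappa)\frac{\sigma^2}{h^2}\le C\Omega\eta^2.\tag{8}$$

**Degree reduction.** For each value $a$ of $\hat\theta$, take $G_a$ from Lemma 9. Its Fourier terms satisfy

$$\mathbb E_qe^{\mathrm i\langle\xi,S\rangle}=\big(\mathbb E_{z\sim q}e^{\mathrm i\langle\xi,z\rangle/R}\big)^R.$$

Apply Lemma 8 to each term with $w=\lceil C\kappa\rceil$, sum, and take the real part. The sum converges in a finite-dimensional polynomial space. It gives a polynomial $Q_a$ with $|Q_a(q)-\mathbb E_qG_a(S)|\le\eta$ for every $q$. Its degree is at most $C\sqrt{R\kappa}\le h/2$, by the choice of $c_1$. Therefore

$$Q(q)=\sum_a\Pr\nolimits_q(\hat\theta=a)\big(a^\vee-\bar\theta^\vee+Q_a(q)\big)$$

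has degree at most $h$ and is bounded by $7\Omega\sigma$ on the whole simplex. By (7), the $h$ block means give an unbiased estimator $U$ of $Q(q)$ with $|U|\le7\Omega\sigma(2e)^h$. Set $T=\bar\theta^\vee+U$.

**Bias.** On $\mathcal E$, Lemma 9 and (8) give $|\mathbb E[T\mid\bar\theta]-\mathbb ES^\vee|\le C\eta$. In all cases, this conditional bias is at most

$$\|\bar\theta-\theta\|_\infty+\mathbb E\|S-\theta\|_\infty+7\Omega\sigma,$$

which has $L^2$ norm at most $9\Omega\sigma$. By Cauchy–Schwarz, the contribution of $\mathcal E^c$ is at most $9\Omega\sigma\sqrt{2J}e^{-h}$. This is at most $C\eta$, because $h\ge(C_0/3)\log(eJ/d)$. The first part of (3) follows.

**Second moment.** Using the bound on $U$ in the same way,

$$\|T-\mathbb ES^\vee\|_{L^2}\le9\Omega\sigma(2e)^h\le\frac{d\,C^k}{\sqrt m}.$$

Here we used $J/d\le e^k$ and $\sigma\le2\sqrt{h/m}$. Finally, $|\mathbb ES^\vee-r|\le\|S^\vee-r\|_{L^2}$, which gives the second part of (3). □

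## C PROOF OF THEOREM 6

### C.1 Reduction to two priors

Let $X$ be uniform on $[0,1]$. Divide this interval into at most two regions on which the gates and loss functions are constant, with $d_A\ge d$. A *model* gives each region a finitely supported prior on label laws. Its risk is defined by (2), averaging $H_r$ over regions and priors. Let $\Pi$ be its law of the region and the $m$ labels.

Suppose that two models satisfy

$$\mathrm{TV}(\Pi_0^{\otimes n},\Pi_1^{\otimes n})<1-2\delta.\tag{9}$$

Then every admitted slack is at least the difference of their risks.

To prove this, divide each region into $K$ equal cells, and draw a label law independently for each cell. As $K\to\infty$, the law of large numbers and (2) show that $R^*$ converges in probability to the model's risk. With probability tending to one, the $n$ images occupy different cells. The averaged data law therefore converges in total variation to $\Pi^{\otimes n}$, augmented by independent uniform positions within regions. A smaller slack would distinguish the models with both errors at most $\delta+o(1)$, contradicting (9).

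A sufficient condition for (9) is $\mathrm{TV}(\Pi_0,\Pi_1)\le\tau:=1/(8(e+n_\delta))$. Indeed, independent couplings then agree with probability at least $(1-\tau)^n\ge\delta^{1/4}>2\delta$. It is therefore enough to arrange that

$$\mathrm{TV}(\Pi_0,\Pi_1)\le e^{-k}/8\ \text{ if }k<m,\qquad\Pi_0=\Pi_1\ \text{ if }k=m.\tag{10}$$

### C.2 One-sided moment matching

For a signed measure, $\|\cdot\|_1$ denotes its total absolute mass. We use three classical facts.

1. A linear functional on a finite-dimensional space of continuous functions on a compact set is represented by a finitely supported signed measure of the same norm.
2. A degree-$\ell$ polynomial bounded by one on $[-1,0]$ has modulus at most $T_\ell(1+2u)\le\cosh(2\ell\sqrt u)$ at $u\ge0$, where $T_\ell$ is the Chebyshev polynomial.
3. A degree-$D$ polynomial bounded by one on $[-1,1]$ has derivative at most $D/\sqrt{1-t^2}$ in modulus there. It is bounded by $e^{D|z|}$ on $\mathbb C$, so Cauchy's estimate bounds its $i$th coefficient by $(eD/i)^i$.

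**Lemma 10 (A hidden positive atom).** *Let $D\ge\ell\ge1$ be integers, $b=\ell/(2000D)$, and $a\in\{b,\,b/(4\ell^2)\}$. There are $Z\ge1$ and finitely supported laws $\mu_0,\mu_1$ on $[-1,1]$, with equal moments through order $D$, such that*

$$\mu_1\ge\frac{\delta_a}Z,\qquad\int t_+\,d\Big(\mu_0+\mu_1-\frac{\delta_a}Z\Big)\le\frac{20^{-\ell}b}Z.$$

*If $a=b$, then $Z\le6^\ell-1$. If $a=b/(4\ell^2)$, then $Z\le2$.*

*Proof.* Facts 1 and 2 give a signed measure $\lambda$ on $[-b,0]$ that reproduces evaluation at $a$ through degree $\ell$, with $\|\lambda\|_1\le T_\ell(1+2a/b)$. The measure $\nu_0=\delta_a-\lambda$ has norm at most $1+T_\ell(3)\le6^\ell$.

Let $f$ have degree at most $D$ and satisfy $|f(t)|\le|t|+1/(4D)$ on $[-1,1]$. Write $f=f(0)+tf_1$. Then $|f_1|\le3$ for $1/(4D)\le|t|\le1$. Fact 3 gives $\|f_1\|_\infty\le3+\|f_1\|_\infty/3$, so $\|f_1\|_\infty\le5$. Since $\nu_0$ annihilates degrees at most $\ell$,

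$$\Big|\int f\,d\nu_0\Big|\le6^\ell\cdot5b\sum_{i\ge\ell}(eDb/i)^i\le20^{-\ell}b.$$

Apply Fact 1 to the functions $f(t)/(|t|+1/(4D))$. It gives a measure $\nu$ that agrees with $\nu_0$ through degree $D$ and satisfies

$$\int\Big(|t|+\frac1{4D}\Big)\,d|\nu|\le20^{-\ell}b.$$

In particular, $\|\nu\|_1\le1$. Put $Z\mu_1=\delta_a+\lambda^-+\nu^-$ and $Z\mu_0=\lambda^++\nu^+$. The common mass $Z$ lies between $1$ and $1+T_\ell(1+2a/b)/2$, which gives both bounds. □

Draw $t$ from $\mu_0$ or $\mu_1$, and then draw $m$ bits with mean $1/2+\omega t$, where

$$\omega=\tfrac1{20}\min\{1,\sqrt{D/m}\}.$$

The two resulting laws $\pi_0,\pi_1$ are equal if $D\ge m$. Otherwise, expand the conditional density $\prod_i(1+2\omega ty_i)$ relative to the uniform law on $\{\pm1\}^m$. Parseval's identity gives

$$\|\pi_1-\pi_0\|_1^2\le4\sum_{i>D}\binom mi(2\omega)^{2i}\le4\sum_{i>D}(e/100)^i\le e^{-2D}.\tag{11}$$

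### C.3 Proof of part (a)

Labels are binary, and additional mechanisms duplicate the second one. It suffices to prove the two terms separately.

**Sampling term.** All mechanisms predict zero. All accept on a region of mass $d$ and reject elsewhere. On that region, the prior chooses a deterministic label, equal to one with probability $1/2$ or $1/2+u$, where $u=\frac14\min\{1,(dn_\delta)^{-1/2}\}$. The models agree elsewhere, and their risks differ by $u$.

The Kullback–Leibler divergence of the samples is at most $4ndu^2\le\frac14\log(1/\delta)$. The Bretagnolle–Huber inequality gives $1-\mathrm{TV}\ge\delta^{1/4}/2>2\delta$, which is (9). This also settles (a) when $dn_\delta<1$, so assume $dn_\delta\ge1$.

**Label-noise term for $d\le1/6$.** Apply Lemma 10 with $\ell=\lfloor\log_6(1/d)\rfloor$, $D=\ell+\lceil k\rceil+3$ and $a=b$. All mechanisms predict zero. On a region of mass $1/(Z+1)\ge d$, all accept and labels are fair coins. Elsewhere, only the first mechanism accepts, and labels have mean $1/2+\omega t$ with $t\sim\mu_i$. Condition (10) follows from (11). In model $i$,

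$$\Phi(\tfrac12+\omega u)=\frac\omega{Z+1}\Big(-u+Z\int(t-u)_+\,d\mu_i\Big).$$

Its root satisfies $u\le a/20$ for $i=0$, and $u\ge a/2$ for $i=1$. The risks thus differ by at least $c\omega\ell/D$.

If $\ell\le k$, this gap is at least $c\log(e/d)/\sqrt{mk}$. If $\ell>k$, then $dn_\delta\ge1$ forces $k=m$, and the gap is at least $c$.

**Label-noise term for $d>1/6$.** Take $\ell=1$, $D=\lceil k\rceil+4$ and $a=b$. Use one region, with accept-all gates and two mechanisms predicting opposite labels. The risks are $1/2+\omega\int|t|\,d\mu_i$. Since $|t|=2t_+-t$ and the first moments agree, they differ by at least $1.9\,\omega a/Z\ge c/\sqrt{mk}$. Again (11) gives (10). □

### C.4 Proof of parts (b) and (c)

Use one region, accept-all gates, labels $y\in\{0,1\}^J$, and losses $L_j=y_j$. The risk of a prior is the average of $\theta^\vee$, so it extends linearly to signed priors.

**Composition.** Let $N=30h^2$ for an integer $h\ge1$. Suppose that two priors on the law of a block of coordinates have $m$-label laws $\pi_0,\pi_1$, with $\|\pi_1-\pi_0\|_1\le\rho$ and $N\rho\le1/2$. Let $\Lambda_u$ use $N$ independent blocks, each drawn from prior 1 with probability $u$ and from prior 0 otherwise. Unused coordinates are independent fair coins. Suppose that, for some $Z\in[1,2]$ and $\varepsilon\in(0,1]$, and all $u\in[0,1]$,

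$$\Big|\operatorname{risk}(\Lambda_u)-\tfrac12-\varepsilon\big(1-(1-u/Z)^N\big)\Big|\le\varepsilon/10.\tag{12}$$

Facts 1 and 2 give a signed measure $\lambda$ on $[1/(5h^2),1]$, of norm at most two, that reproduces evaluation at zero through degree $h$. The signed prior

$$\Gamma=\int\Lambda_u\,d\lambda(u)-\Lambda_0$$

has mass zero and norm at most three. Since $(1-u/Z)^N\le e^{-3}$ on the support of $\lambda$, its risk is at least $\varepsilon(1-2e^{-3}-0.3)\ge\varepsilon/2$.

Expand $(\pi_0+u(\pi_1-\pi_0))^{\otimes N}$ in powers of $u$. Powers through $h$ cancel in $\Gamma$, so its signed $m$-label law has norm at most

$$2\sum_{i>h}(N\rho)^i\le2(N\rho)^h.$$

We will arrange that

$$2(N\rho)^h\le\begin{cases}e^{-k}/8,&k<m,\\ \varepsilon(2e)^{-m}/4,&k=m.\end{cases}\tag{13}$$

The signed $m$-label law is symmetric in the $m$ labels. If $k=m$, (7) represents it by a finitely supported signed prior of mass zero and norm at most $\varepsilon/4$. Subtract that prior from $\Gamma$. The $m$-label law becomes exactly zero, and the risk changes by at most $\varepsilon/4$.

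In either case, $\Gamma$ now has mass zero, norm at most four, and risk at least $\varepsilon/4$. Add common mass to the positive and negative parts of $\Gamma/2$ to make them probability measures. These two priors satisfy (10), so every admitted slack is at least $\varepsilon/8$.

**Part (b).** For $J\le30$, the last construction of Appendix C.3 suffices, since it has $d_A=1$. Otherwise take

$$h=\min\big\{\lfloor\sqrt{(J-1)/30}\rfloor,\lceil k\rceil\big\},\qquad\ell=\lceil C_1\log N\rceil,\qquad D=\ell+\lceil C_2k/h\rceil.$$

Choose $C_1$ so that $4\ell^2N20^{-\ell}\le1/10$ and $Ne^{-\ell}\le1/2$. Each block is one bit of mean $1/2+\omega t$, with the priors of Lemma 10 for $a=b/(4\ell^2)$. At least one coordinate is unused, so

$$\theta^\vee=\tfrac12+\omega\max\{0,t_1,\dots,t_N\}.$$

Each $t_j$ comes from the designated atom at $a$ with probability $u/Z$. All other components contribute at most $N20^{-\ell}b\le a/10$ to the expected maximum. Thus (12) holds with $\varepsilon=\omega a$.

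By (11), we may take $\rho=e^{-D}$, so $(N\rho)^h\le e^{-C_2k}$. When $k=m$, we also have $\varepsilon\ge c/(C_2m^3)$, with $c$ independent of $C_2$. A large universal $C_2$ therefore gives (13).

Finally, $D\le Cm$ and $D\le C\ell k/h$, so

$$\varepsilon\ge\frac c{\ell\sqrt{mD}}\ge\frac c{\ell^{3/2}}\sqrt{\frac h{mk}}.$$

Part (b) follows from $h\ge c\min\{\sqrt J,k\}$ and $\ell\le C\log(2J)$.

**Part (c).** Take $h=\lceil k\rceil$, blocks of $g=\lfloor J/N\rfloor$ independent bits, and

$$\varepsilon=\min\Big\{\frac12,\sqrt{\frac{\log g}{8m}}\Big\}.$$

Under prior 0, all bits are fair. Under prior 1, one uniformly chosen bit has mean $1/2+\varepsilon$. Then (12) holds with $Z=1$ and no error. Moreover,

$$\chi^2(\pi_1\|\pi_0)=\frac{(1+4\varepsilon^2)^m-1}g\le g^{-1/2},$$

so we may take $\rho=g^{-1/4}$. If $J\ge Ck^{10}$ with $C$ sufficiently large, then $g\ge\sqrt J$, and $N\rho$ is below any prescribed positive constant. Since $\varepsilon\ge c/\sqrt m$, condition (13) follows. Every admitted slack is at least $\varepsilon/8\ge c\min\{1,\sqrt{\log J/m}\}$. □
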